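# The Time–Approximation Trade-off of Kullback–Leibler Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to cluster arbitrary probability distributions to within a given factor of the optimal Kullback–Leibler cost. For fixed $\varepsilon>0$ and any $\alpha\ge1$, our algorithm finds $(1+\varepsilon)k$ centers that are within a factor $O(\alpha)$ of the best $k$, in time $k^{O(k^{1/\alpha^2})}$ times a polynomial. In particular, a constant factor is attainable in time $\exp(k^\delta)\cdot\mathrm{poly}$ for every $\delta>0$. We show that the exponent $1/\alpha^2$ is optimal up to constants under a planted dense subhypergraph hypothesis, and that under the Exponential Time Hypothesis the extra centers are necessary.

## 1 Introduction

*Information-theoretic clustering* summarizes many distributions by a few while losing as little log-likelihood as possible. It is used to group words by context [12], to fit mixture models [4], and to quantize channels [16]. Given distributions $p_1,\dots,p_n$ on $d$ symbols and positive weights $w_i$ summing to one, the objective is

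$$\mathrm{cost}(S)=\sum_{i=1}^n w_i\min_{c\in S}\mathrm{KL}(p_i\|c),\qquad \mathrm{OPT}=\min_{|S|\le k}\mathrm{cost}(S).$$

For $k$-means, the Euclidean counterpart, constant-factor approximations are classical. Their analyses use symmetry and a relaxed triangle inequality, both of which fail for KL near the boundary of the simplex. Sparse data such as word counts lie on that boundary.

For unrestricted inputs, the best published guarantee we know of is the factor $O(\log n)$ of Chaudhuri and McGregor [8] for equal weights, while the problem is only known to be APX-hard [10]. This leaves open how hard it is to reach a constant factor. We address the question with a method, **grow-and-fold**, that alternates between adding centers greedily and mixing them into fewer ones. Our results are the following:

- **Competing with a Dictionary:** In polynomial time, $(1+\varepsilon)k$ mixtures come within a constant factor of the best $k$ members of any given list of models.
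- **Trading Time for Accuracy:** With $(1+\varepsilon)k$ centers, the ratio $O(\sqrt{\log k/\log M})$ is attainable in time $k^{O(M)}\cdot\mathrm{poly}$ for every $2\le M\le k$. The ratio does not depend on $n$, $d$, the weights, or the smallest probability. Exactly $k$ centers suffice when $\mathrm{OPT}=\Omega(1)$.
- **Matching the Exponent:** Under a hardness hypothesis for planted subhypergraphs, ratio $\alpha$ requires time $\exp(k^{\Omega(1/\alpha^2)})$, even with $2k$ centers. We prove the hypothesis's analogue for low-degree tests.
- **Separating $k$ from $(1+\varepsilon)k$:** With exactly $k$ centers, every constant ratio requires time $2^{k^{1-o(1)}}$ under the Exponential Time Hypothesis (ETH).

### 1.1 Related Work

**Bregman Clustering:** Banerjee et al. [4] show that the mean is the best center for every Bregman divergence. Approximation schemes for KL [2, 18] assume that probabilities are bounded away from zero, and take time at least exponential in $k$. The assumption-free algorithm of [8] compares KL with the Hellinger distance; we use a family of divergences lying between the two. NP-hardness is due to [1]. For the entropy impurity, which adds a nonnegative constant to our objective, an $O(\log^2\min\{k,d\})$-approximation is known [11].

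**Approximation Techniques:** Our rounding begins with the filtering method of Lin and Vitter [17]. Estimating a center by a sample mean goes back to Inaba et al. [14], and we analyze it by a be-the-leader argument [15]. We also use the progressive mixture rule, which converts the regret of Bayesian prediction into a risk bound [5, 22].

**Intermediate Complexity:** Subexponential approximation algorithms are known for Unique Games [3]. Our hypothesis belongs to the log-density framework [6, 9], whose low-degree threshold for hypergraphs was found by Dhawan, Mao and Wein [13].

## 2 Growing and Folding

Logarithms are natural, $\lesssim$ hides absolute constants, and $\mathrm{poly}$ is a polynomial in the length of the rational input. We count real arithmetic, elementary functions, and uniform or binomial draws as unit operations. Write $h(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$ for the squared Hellinger distance.

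Assume $k\ge2$ and that there are more than $k$ distinct points. Two distinct points then share a center, so $\mathrm{OPT}\ge\frac12(\min_iw_i)\min_{p_i\ne p_j}h(p_i,p_j)$. Let $\rho_0$ be the largest power of two not exceeding this bound. The numbers $\rho_0,2\rho_0,4\rho_0,\dots$ are called **levels**.

The method has two components. The first removes surplus centers at a price logarithmic in the surplus.

**Proposition 2.1.** *For any finite set of centers $S$ and any $\varepsilon\in(0,1]$, a polynomial-time procedure $\mathrm{FOLD}(S,\varepsilon)$ returns at most $(1+\varepsilon)k$ centers of cost*

$$\lesssim\log\Big(2+\frac{|S|}{\varepsilon k}\Big)\Big(\mathrm{cost}(S)+\frac{\mathrm{OPT}}\varepsilon\Big).$$

The proof is in Appendix B. The difficulty is that mixing a foreign distribution into the center of a heavy, tight cluster is expensive unless the mixing weight is tiny. We use a linear program to find hosts at which tiny weights suffice.

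The second component is a **$\Phi$-improver**. This is a procedure that maps $S$ to one new center and, whenever $\mathrm{cost}(S)\ge\Phi$, lowers the cost by at least $\theta\,\mathrm{cost}(S)/k$ in expectation. Here $\theta>0$ is an absolute constant.

**Algorithm 1** (grow-and-fold, with $t$ a large absolute constant).

1. Set $S=\{\sum_iw_ip_i\}$.
2. Repeat $\lceil\log_2(\rho_0^{-1}\log n)\rceil$ times:
   - add $tk$ centers to $S$, one at a time, using the improver;
   - replace $S$ by $\mathrm{FOLD}(S,1)$.
3. Return $\mathrm{FOLD}(S,\varepsilon)$.

**Theorem 2.2.** *Given a $\Phi$-improver, Algorithm 1 returns at most $(1+\varepsilon)k$ centers of expected cost $\lesssim(\Phi+\mathrm{OPT}/\varepsilon)\log(2/\varepsilon)$.*

*Proof.* If a step lowers the cost from $V\ge\Phi$ to $V-\Delta$, then $(V-\Delta-\Phi)_+\le(V-\Phi)(1-\Delta/V)$. So each step shrinks $(V-\Phi)_+$ by a factor $1-\theta/k$ in expectation. A round starts with at most $2k$ centers, so by Proposition 2.1 it takes cost $V$ to expected cost

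$$O(\log t)\,(e^{-\theta t}V+\Phi+\mathrm{OPT})\le V/2+O(\Phi+\mathrm{OPT}).$$

The initial cost is at most $\log n$ and $\rho_0\le\mathrm{OPT}$, so the loop ends with expected cost $O(\Phi+\mathrm{OPT})$. Apply Proposition 2.1 once more. ∎

**The Case of a Finite Dictionary:** Let $\mathrm{OPT}(\mathcal C)$ be the cost of the best $k$ members of a given list $\mathcal C$. One of these members lowers the cost of $S$ by at least $(\mathrm{cost}(S)-\mathrm{OPT}(\mathcal C))/k$. Scanning the list is therefore a $2\,\mathrm{OPT}(\mathcal C)$-improver, and we obtain cost $O(\varepsilon^{-1}\log(2/\varepsilon))\,\mathrm{OPT}(\mathcal C)$ in polynomial time. Mixing is essential, since choosing members of $\mathcal C$ with finite cost already contains set cover.

## 3 Trading Time for Accuracy

Without a dictionary, the improver must search the whole simplex. We combine two estimates of an unknown center.

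The first is the mean of $M$ members of its cluster, which can be guessed in $k^{O(M)}$ trials. It is accurate provided log-likelihood ratios are capped at $\log M$. The second is a Bayesian forecast made from symbols drawn from a cluster member. A regret bound shows that, for a typical member, a forecast is accurate to within a factor $O(\alpha)$ with probability $k^{-O(1/\alpha)}$. Mixing $k^{O(1/\alpha)}$ forecasts into the sample mean thus imposes a cap of $O(\log k/\alpha)$. The total loss is of order

$$\alpha+\frac{\log k}{\alpha\log M},$$

which is smallest at $\alpha=\sqrt{\log k/\log M}$. Appendix C makes this precise.

**Proposition 3.1.** *For every integer $2\le M\le k$ there is an $O(\sqrt{\log k/\log M}\cdot\mathrm{OPT})$-improver running in time $k^{O(M)}\cdot\mathrm{poly}$.*

Substituting into Theorem 2.2 gives our main result.

**Theorem 3.2.** *For every integer $2\le M\le k$ and every $\varepsilon\in(0,1]$, a randomized algorithm running in time $k^{O(M)}\cdot\mathrm{poly}$ returns at most $(1+\varepsilon)k$ centers of expected cost*

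$$\lesssim\Big(\sqrt{\frac{\log k}{\log M}}+\frac1\varepsilon\Big)\log\frac2\varepsilon\cdot\mathrm{OPT}.$$

Fix $\varepsilon$. The choice $M=\lceil k^{\delta}\rceil$ gives the constant ratio $O(1/\sqrt\delta)$ in time $\exp(O(k^\delta\log k))\cdot\mathrm{poly}$. The choice $M=2$ gives ratio $O(\sqrt{\log k})$ in polynomial time. Markov's inequality and repetition turn these into high-probability guarantees.

**Corollary 3.3.** *In the same time one can find at most $k$ centers of expected cost $O(\sqrt{\log k/\log M})\,\mathrm{OPT}+\log2$.*

*Proof.* Take $\varepsilon=1$ and average the centers in pairs. Each point pays at most $\log 2$ more. ∎

## 4 Lower Bounds on Time and on the Number of Centers

Fix an integer $s$, let $N\to\infty$, and set $d=N^s$. Consider two laws for an $s$-uniform hypergraph $H$ on $d$ vertices.

- **Null:** $H=H_0$, which contains each $s$-set independently with probability $q=d^{-s/3}$.
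- **Planted:** $H=H_0\cup H_1$, with $H_1$ independent of $H_0$. To form $H_1$, choose $N$ vertices uniformly and keep each of their $s$-subsets independently with probability $r=N^{-s/2}$.

**Hypothesis 4.1.** *There are $c>0$ and $s_0$ such that, for each fixed $s\ge s_0$, no randomized test running in time $\exp(N^c)$ accepts with probability at least $1/2$ under the planted law and $o(1)$ under the null.*

These densities lie strictly inside the regime where [13] rules out tests of degree $d^{o(1)}$. The explicit time bound is our quantitative form of the resulting conjecture. Proposition D.1 supports it by ruling out degree $N^{1/20}$.

**Theorem 4.2.** *Under Hypothesis 4.1 there is $c'>0$ with the following property. For every constant $\alpha\ge1$, no algorithm running in time $\exp(k^{c'/\alpha^2})\cdot\mathrm{poly}$ finds, with probability $2/3$, at most $2k$ centers of cost at most $\alpha(\mathrm{OPT}+1)$.*

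So under the hypothesis, for fixed $\varepsilon$ and large $\alpha$, the best running time for ratio $\alpha$ is $\exp(k^{\Theta(1/\alpha^2)})\cdot\mathrm{poly}$. The exponent in Corollary 3.3 is optimal in the same sense. Our last result shows that the extra centers in Theorem 3.2 and the additive term in Corollary 3.3 cannot both be dropped.

**Theorem 4.3.** *For every constant $\alpha\ge1$ there is $\varepsilon>0$ for which finding at most $(1+\varepsilon)k$ centers of cost at most $\alpha\,\mathrm{OPT}$ is NP-hard, even with equal weights. Under randomized ETH, it cannot be done in time $2^{k^{1-\delta}}\cdot\mathrm{poly}$ for any $\delta>0$.*

## 5 Conclusion

With slightly more than $k$ centers, KL clustering has constant-factor approximations in subexponential time, and the dependence of the exponent on the factor is conditionally optimal. Two questions remain. We have not determined the best dependence on $\varepsilon$. Also, with exactly $k$ centers and very small $\mathrm{OPT}$, we rule out constant ratios in subexponential time but do not identify the attainable ratio.

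## A Background and Results for Truncated Divergences

We have $\mathrm{KL}(p\|c)=\sum_y\phi(p(y),c(y))$, where $\phi(x,z)=x\log\frac xz-x+z\ge(\sqrt x-\sqrt z)^2$. Hence $h\le\mathrm{KL}$. The function $h$ is convex in each argument, and $h(p,a)\le2h(p,c)+2h(c,a)$. Since $(1-1/e)^2\ge1/3$,

$$\sum_{y:\,p(y)>e^2c(y)}p(y)\le3h(p,c).\tag{1}$$

For any probability vector $\nu$, the mean $\bar p=\sum_i\nu_ip_i$ satisfies [4]

$$\sum_i\nu_i\mathrm{KL}(p_i\|\bar p)\le\sum_i\nu_i\mathrm{KL}(p_i\|c)\quad\text{for all }c.\tag{2}$$

**Definition A.1.** For $\sigma\in[0,\infty]$, the **truncated divergence** is

$$D_\sigma(p\|c)=\sum_yp(y)\min\Big\{\sigma,\Big(\log\frac{p(y)}{c(y)}-2\Big)_+\Big\}.$$

**Lemma A.2.**

- *(a) $D_\sigma\le\mathrm{KL}$. Also $D_{t\sigma}\le tD_\sigma$ for $t\ge1$, and $D_{\sigma+\tau}\le D_\sigma+3\tau h$ for $\tau\ge0$.*
- *(b) $D_\sigma(p\|a)\lesssim D_\sigma(p\|c)+h(p,a)+e^\sigma h(c,a)$.*
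- *(c) If $c\ge a/2$ and $c\ge e^{-\sigma}b$ coordinatewise, then $\mathrm{KL}(p\|c)\lesssim h(p,c)+D_\sigma(p\|a)+\mathrm{KL}(p\|b)$.*

*Proof.* (a) The three statements follow from $\phi(x,z)\ge x(\log\frac xz-1)_+$, from the definition, and from (1), respectively.

(b) Only coordinates with $p>e^2a$ contribute. Those with $c\le e^2a$ contribute at most $D_\sigma(p\|c)+6h(p,a)$, by (1). Those with $p\ge e^{2+\sigma/2}c$ contribute at most $2D_\sigma(p\|c)$. Each remaining coordinate has $c>e^2a$ and contributes at most $\sigma p\le e^{2+\sigma}c$. By (1), these sum to at most $3e^{2+\sigma}h(c,a)$.

(c) Where $p\le e^2c$ we have $\phi(p,c)\lesssim(\sqrt p-\sqrt c)^2$, because the quotient extends to a continuous function of $p/c\in[0,e^2]$. Elsewhere $\phi(p,c)\le p\log(p/c)$, and

$$\log\tfrac pc\le\min\{1+\log\tfrac pa,\ \sigma+\log\tfrac pb\}\le3+\min\{\sigma,(\log\tfrac pa-2)_+\}+(\log\tfrac pb-2)_+.$$

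Multiply by $p$ and sum, using (1) and $D_\infty\le\mathrm{KL}$. ∎

**Definition A.3.** For levels $\eta\le\rho$, the pair $(a,\eta)$ **$C$-supports** $p$ at level $\rho$ if

$$h(p,a)+D_{\log(\rho/\eta)}(p\|a)\le C\rho.$$

We say "supports" when $C$ is some absolute constant. One can think of $\eta$ as the amount by which $a$ may be moved.

**Claim A.4.**

- *(a) There is an absolute constant $C_0$ such that, if $\mathrm{KL}(p\|c)\le\rho$ and $h(c,a)\le\eta\le\rho$, then $(a,\eta)$ $C_0$-supports $p$ at level $\rho$.*
- *(b) Suppose $(a,\eta)$ supports $p$ at level $\rho$. If $\rho\le\rho'$, $\eta\le\eta'\le\rho'$ and $h(a,a')\lesssim\eta'$, then $(a',\eta')$ supports $p$ at level $\rho'$.*

*Proof.* (a) We have $h(p,a)\le4\rho$. Apply Lemma A.2(b) with $e^\sigma=\rho/\eta$.

(b) By Lemma A.2(a),

$$D_{\log(\rho'/\eta')}(p\|a)\le D_{\log(\rho/\eta)}(p\|a)+3h(p,a)\log(\rho'/\rho)\lesssim\rho'.$$

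Since $h(p,a')\lesssim\rho'$, Lemma A.2(b) transfers this bound from $a$ to $a'$. ∎

**Lemma A.5.** *Fix $(a,\eta)$. For finitely many levels $\rho\ge\eta$, let $B_\rho$ be a list of at most $m$ distributions $b$ with $h(b,a)\lesssim\rho$. Let $c$ be the mixture giving weight $\frac1{4m}(\eta/\rho)^2$ to each $b\in B_\rho$ and the remaining weight to $a$. If $(a,\eta)$ supports $p$ at level $\rho$ and $b\in B_\rho$, then*

$$\mathrm{KL}(p\|c)\lesssim\mathrm{KL}(p\|b)+\rho\log(2m).$$

*Proof.* The lists receive total weight at most $1/3$, so $c\ge a/2$. Convexity gives $h(c,a)\lesssim\sum_{\rho'\ge\eta}\eta^2/\rho'\lesssim\eta$, so $h(p,c)\lesssim\rho$. For $\sigma=2\log(\rho/\eta)+\log(4m)$, Lemma A.2(a) gives $D_\sigma(p\|a)\lesssim\rho\log(2m)$. Conclude by Lemma A.2(c). ∎

## B Folding

Fix an optimal partition, with the cluster means as centers. Let $\rho_i^*$ be the smallest level at least the divergence of $p_i$ from its center. That divergence is at most $\log(1/w_i)$, and

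$$\sum_iw_i\rho_i^*\le2\,\mathrm{OPT}+\rho_0\le3\,\mathrm{OPT}.$$

A **site** is a pair $(p_z,\eta)$ with $z\in[n]$ and $\eta\le2\log(1/\min_iw_i)$ a level. There are polynomially many sites.

**Claim B.1.** *Each optimal cluster has a site that $C_0$-supports every member $i$ at every level $\rho\ge\rho_i^*$.*

*Proof.* Take the member $z$ with the smallest $\rho_z^*$, set $\eta=\rho_z^*$, and use Claim A.4(a). ∎

**Lemma B.2.** *In polynomial time one can find levels $\rho_i$ with $\sum_iw_i\rho_i\lesssim\mathrm{OPT}/\varepsilon$, a set $J\subseteq[n]$ of size at most $(1+\varepsilon/2)k$, and a map $j:[n]\to J$, such that $(p_{j(i)},\rho_{j(i)})$ supports $p_i$ at level $\rho_i$ for every $i$.*

*Proof.* Let $\gamma_{if}$ be the least level at which site $f$ $C_0$-supports $p_i$. It exists because the left side in Definition A.3 grows at most logarithmically in $\rho$. Solve

$$\min\sum_{i,f}w_i\gamma_{if}x_{if}\quad\text{subject to}\quad\sum_fx_{if}=1,\quad0\le x_{if}\le y_f,\quad\sum_fy_f\le k.$$

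By Claim B.1 the value is at most $3\,\mathrm{OPT}$. Let $\rho_i$ be the smallest level at least $\frac3\varepsilon\sum_f\gamma_{if}x_{if}$, so that $\sum_iw_i\rho_i\le18\,\mathrm{OPT}/\varepsilon$. By Markov's inequality, $F_i=\{f:\gamma_{if}\le\rho_i\}$ has $y$-mass at least $1-\varepsilon/3$.

Scan the points by increasing $\rho_i$. If $F_i$ meets $F_j$ for some $j$ already in $J$, set $j(i)=j$. Otherwise add $i$ to $J$ and set $j(i)=i$. The sets $F_j$ with $j\in J$ are disjoint, so $|J|\le k/(1-\varepsilon/3)\le(1+\varepsilon/2)k$.

For $j=j(i)$, take $(a,\eta)\in F_i\cap F_j$. Then $\eta\le\rho_j\le\rho_i$ and $h(a,p_j)\le C_0\rho_j$, so Claim A.4(b) applies. ∎

**Proof of Proposition 2.1.** We may assume $\mathrm{cost}(S)$ is finite. Set $m=\lceil2|S|/(\varepsilon k)\rceil$ and apply Lemma B.2. Let $b_i\in S$ be the best center for $p_i$, and let $g_i$ be the smallest level at least $\max\{\rho_i,\mathrm{KL}(p_i\|b_i)\}$. Then

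$$\sum_iw_ig_i\lesssim\mathrm{cost}(S)+\mathrm{OPT}/\varepsilon,\qquad h(b_i,p_{j(i)})\lesssim g_i.$$

Process the distinct pairs $(g,j)=(g_i,j(i))$ by increasing $g$. For each pair:

1. Let $B_{j,g}$ be the set of unmarked centers $b_i$ with $g_i=g$ and $j(i)=j$.
2. While $|B_{j,g}|\ge m$, remove $m$ of its members, mark them, and output their average.

Finally, for each $j\in J$, output the mixture of Lemma A.5 for $(p_j,\rho_j)$ and the lists $B_{j,g}$ left by step 2. Each center is marked at most once, so there are at most $|J|+|S|/m\le(1+\varepsilon)k$ outputs.

It suffices to show that point $i$ pays $O(g_i\log 2m)$. If $b_i$ was left in $B_{j(i),g_i}$, this follows from Claim A.4(b) and Lemma A.5. Otherwise $b_i$ entered an average $c$ at some level $g\le g_i$. All members of that average are within $O(g)$ of one point in $h$, so $h(p_i,c)\lesssim g_i$. Apply Lemma A.2(c) with $a=c$, $b=b_i$ and $\sigma=\log m$, using $D_\sigma\le3\sigma h$. ∎

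## C Finding an Improving Center

Let $\alpha=\sqrt{\log k/\log M}\ge1$ and $\Lambda=\log(4k)$. We first treat points at a single level.

**Lemma C.1.** *Let $\mu$ be a probability measure on input points that all satisfy $h(p_i,a)\le C_0\rho$. Given $\mu$ and $\rho$, a randomized procedure running in time $k^{O(M)}\cdot\mathrm{poly}$ returns a mixture $b$ of these points with the following property. If a set $Q$ has $\mu(Q)\ge1/(4k)$, and some $c^*$ has $\mathrm{KL}(p_i\|c^*)\le\rho$ for all $i\in Q$, then*

$$\mathbb E\,\mu\{i:\mathrm{KL}(p_i\|b)\le C_1\alpha\rho\}\gtrsim\mu(Q),$$

*where $C_1$ is an absolute constant.*

*Proof.* Let $\nu=\mu(\cdot\mid Q)$. Any two mixtures of the points are within $4C_0\rho$ of each other in $h$.

*Sample means.* Draw $q_0,\dots,q_M$ independently from the points according to $\nu$. Let $\hat c$ be the mean of $q_1,\dots,q_M$, and let $\tilde c$ be the mean of all $M+1$. Exchangeability and (2) give $\mathbb E\,\mathrm{KL}(q_0\|\tilde c)\le\rho$. Since $\tilde c\le2\max\{\hat c,q_0/M\}$, coordinatewise we have

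$$\min\{\log M,\log(q_0/\hat c)\}\le(\log(q_0/\tilde c)-2)_++3.$$

Multiplying by $q_0$ and summing where $q_0>e^2\hat c$ gives

$$\mathbb E\,D_{\log M}(q_0\|\hat c)\le\mathbb E\,[\mathrm{KL}(q_0\|\tilde c)+9h(q_0,\hat c)]\le C_2\rho$$

for an absolute constant $C_2$. Say that $\hat c$ *fits* $i$ if $D_{\log M}(p_i\|\hat c)\le10C_2\rho$. This has probability at least $0.9$ over $\hat c$ and $i\sim\nu$.

*Forecasts.* Let $t=\lceil\Lambda/(\alpha\rho)\rceil$. To draw a forecast *seeded at $j$*, choose $u$ uniformly from $\{0,\dots,t-1\}$ and $Y_1,\dots,Y_{t-1}$ independently from $p_j$. Return the posterior mean

$$f=\frac{\sum_l\mu_l\,p_l(Y_1)\cdots p_l(Y_u)\,p_l}{\sum_l\mu_l\,p_l(Y_1)\cdots p_l(Y_u)}.$$

Only the symbol counts matter, so $d$ binomial draws suffice even when $t$ is large. Let $P_j$ be the law of $(u,Y_1,\dots,Y_{t-1})$, and let $\bar P=\sum_j\nu_jP_j$. The chain rule, the bound $\mu\ge e^{-\Lambda}\nu$, and (2) on the product space give

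$$\mathbb E_{i\sim\nu}\mathbb E_{P_i}\mathrm{KL}(p_i\|f)=\frac1t\,\mathbb E_{i\sim\nu}\mathrm{KL}\Big(p_i^{\otimes t}\Big\|\sum_l\mu_lp_l^{\otimes t}\Big)\le\frac{\Lambda+t\rho}t\le2\alpha\rho.$$

Again by (2), $\mathbb E_{i\sim\nu}\mathrm{KL}(P_i\|\bar P)\le(t-1)\rho\le\Lambda/\alpha$.

Say that $f$ *covers* $i$ if $\mathrm{KL}(p_i\|f)\le40\alpha\rho$, and call this event $A_i$. By Markov's inequality, a set of points of $\nu$-mass at least $0.8$ has both $P_i(A_i)\ge1/2$ and $\mathrm{KL}(P_i\|\bar P)\le10\Lambda/\alpha$. For these points, data processing gives

$$\tfrac12\log\frac1{\bar P(A_i)}-\log2\le\mathrm{KL}(P_i\|\bar P),$$

so $\bar P(A_i)\ge1/R$ for $R=\lceil4e^{20\Lambda/\alpha}\rceil=k^{O(1)}$. Now draw one sample mean and $R$ forecasts, all independently from $\nu$. The points that are both fitted and covered have expected $\nu$-mass at least $0.7(1-1/e)$.

*The procedure.* Draw $(4k)^M$ sample means and $8kR$ forecasts, using $\mu$ in place of the unknown $\nu$. With probability at least $\frac12(1-1/e)$, some sample lies entirely in $Q$ and at least $R$ seeds lie in $Q$. Given this event, the first such sample and the first $R$ such forecasts have the law just analyzed.

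For each sample mean, greedily select $R$ forecasts to maximize the $\mu$-mass of points that are fitted and covered. Greedy selection attains a $1-1/e$ fraction of the maximum coverage [21]. Keep the best choice $(\hat c,f_1,\dots,f_R)$, which has expected mass $\gtrsim\mu(Q)$, and return

$$b=\frac{\hat c}2+\frac1{2R}\sum_{l=1}^Rf_l.$$

Since $\log(2R)\lesssim\alpha\log M$, parts (a) and (c) of Lemma A.2 show that every fitted and covered point has

$$\mathrm{KL}(p_i\|b)\lesssim\rho+D_{\log(2R)}(p_i\|\hat c)+\alpha\rho\lesssim\alpha\rho.\qquad∎$$

**Proof of Proposition 3.1.** Let $v_i=\min_{c\in S}\mathrm{KL}(p_i\|c)$, $V=\mathrm{cost}(S)$, and $\mu_i=w_iv_i/V$. Let $\ell_i$ be the largest level at most $v_i/(C_3\alpha)$, when one exists, where $C_3$ is a large absolute constant.

For each site $(a,\eta)$ and each level $\rho\ge\eta$, define

$$E_\rho=\{i:\ell_i=\rho\text{ and }(a,\eta)\ C_0\text{-supports }p_i\text{ at level }\rho\}.$$

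Apply Lemma C.1 to $\mu(\cdot\mid E_\rho)$ for each nonempty $E_\rho$, obtaining $b_\rho$. Combine these into one center $c$ by Lemma A.5 with $m=1$. Over all sites, return the center that lowers the cost most.

If $i\in E_\rho$ and $\mathrm{KL}(p_i\|b_\rho)\le C_1\alpha\rho$, then $\mathrm{KL}(p_i\|c)\lesssim\alpha\rho$, with a constant independent of $C_3$. We choose $C_3$ so that this divergence is at most $v_i/2$.

Suppose $V\ge6C_3\alpha\,\mathrm{OPT}$. The points with $v_i<C_3\alpha\rho_i^*$ have $\mu$-mass at most $1/2$. Hence some optimal cluster contains a set $Q$ with $\mu(Q)\ge1/(2k)$ on which $\ell_i\ge\rho_i^*$. For that cluster's site from Claim B.1, the disjoint sets $E_\rho$ cover $Q$.

Levels with $\mu(Q\cap E_\rho)<\mu(E_\rho)/(4k)$ hold at most $1/(4k)$ of the mass of $Q$. Lemma C.1 applies at every other level. Thus $v_i$ is at least halved on a set of expected $\mu$-mass $\gtrsim1/k$, which lowers the cost by $\gtrsim V/k$ in expectation. ∎

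## D Lower Bounds

In this appendix weights are integers and costs are left unnormalized.

### D.1 Proof of Theorem 4.2

Take $s=\max\{s_0,\lceil2000\alpha\rceil\}$ and set

$$m=r\binom Ns=\Theta(d^{1/2}),\qquad K=\lceil d^{2s/3}\rceil,\qquad T=\lceil d^{1/8}\rceil.$$

**The Test:** Given $H$, draw independent hypergraphs $H_2,\dots,H_K$ with the law of $H_1$. Form one unit-weight point for each edge of $H\cup H_2\cup\dots\cup H_K$, namely the uniform distribution on that edge, listing the edges in lexicographic order. Run the clustering algorithm with $k=2K$.

A vertex set *captures* an edge if it contains at least $0.9s$ of the edge's vertices. A center $c$ captures the edges captured by $\{y:c(y)\ge1/T\}$, which has at most $T$ elements. Accept if some center captures at least $T$ edges of $H$.

**The Null Case:** A fixed $T$-set captures a uniform edge with probability at most $\xi=2^s(T/d)^{0.9s}$, and

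$$Km\xi=O\big(d^{1/2+(2/3-63/80)s}\big)\le d^{-2}.$$

So the probability that some $T$-set captures $T$ edges of $H_0$ is at most $d^T(K\xi)^T=o(1)$.

**The Planted Case:** Call $H_1,\dots,H_K$ the groups, and call a pair $(g,e)$ with $e\in H_g$ an incidence. The following hold with probability $1-o(1)$.

1. $|H_0|\le K$, and every group has between $m/2$ and $2m$ edges. This follows from Chernoff bounds.
2. No $T$-set captures edges from $T$ different groups. The failure probability is at most $d^T(Km\xi)^T$.
3. Only $o(Km)$ incidences involve an edge lying in several groups. Their expected number is at most $(Km)^2/\binom ds$.

Give each group the uniform distribution on its $N$ vertices, and give each edge of $H_0$ its own center. This uses at most $k$ centers and costs at most $2Km\log N$. There are at most $3Km$ points, so a successful run has cost at most $(2+o(1))\alpha Km\log N$.

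An edge captured by no center costs at least $0.1\log T-\log s\ge\frac s{100}\log N$. By item 3, at most $(0.1+o(1))Km$ incidences are uncaptured.

Say that a group *fails* if no center captures $T$ of its edges. By item 2, failing groups have at most $4KT^2=o(Km)$ captured incidences in total. By item 1, at most $(0.2+o(1))K$ groups fail.

The groups are exchangeable, and the clustering instance is symmetric in them. Hence $H_1$ does not fail with probability at least $\frac23\cdot\frac45-o(1)>\frac12$, in which case the test accepts.

Finally, $k,n,d\le N^{s^2}$ and $s=O(\alpha)$. For small enough $c'$ the test runs in time $\exp(N^c)$, contradicting Hypothesis 4.1. ∎

The next proposition uses the conditioning method of [13], with the degree made explicit.

**Proposition D.1.** *Fix $s>12$. There is an event $\mathcal E$ of planted probability $1-o(1)$ with the following property. Every polynomial of degree at most $N^{1/20}$ in the edge indicators that has null mean $0$ and null variance $1$ has planted mean $o(1)$ given $\mathcal E$.*

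*Proof.* Let $\mathcal E$ say that any $j$ edges of $H_1$, with $1\le j\le N^{1/20}$, span more than $0.4sj$ vertices. It fails with probability at most

$$\sum_jN^{0.4sj}(sj)^{sj}r^j\le\sum_{j\ge1}(sN^{-1/20})^{sj}=o(1).$$

The products $\chi_F$ of standardized edge indicators are orthonormal under the null. Under the planted law,

$$\mathbb E[\chi_F\mid\mathcal E]=\Big(\frac{1-q}q\Big)^{|F|/2}\Pr[F\subseteq H_1\mid\mathcal E].$$

At most $d^v(sj)^{sj}$ sets $F$ have $j$ edges and $v$ vertices, and each lies in $H_1$ with probability at most $(N/d)^vr^j$. Since $(sj)^sr^2\le1$,

$$\sum_{1\le|F|\le N^{1/20}}\mathbb E[\chi_F\mid\mathcal E]^2\lesssim\sum_{j\ge1}\sum_{v>0.4sj}(N^2/d)^vq^{-j}\lesssim\sum_{j\ge1}d^{(0.8-s/15)j}=o(1).$$

Cauchy–Schwarz finishes the proof. ∎

### D.2 Proof of Theorem 4.3

We start from a standard form of set cover hardness.

**Lemma D.2.** *For every constant $g$ there are a constant $D$ and a polynomial-time reduction from 3SAT formulas of size $L$ to approximating set cover within a factor $g$. The instances have size $L^{1+o(1)}$, each set has between $1$ and $D$ elements, and each element lies in at most $D$ sets.*

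*Proof.* For each constant $\delta>0$, Moshkovitz and Raz [20] reduce 3SAT to label cover of size $L^{1+o(1)}$ over a constant alphabet $\Sigma$, with value either $1$ or at most $\delta$.

Replace each right vertex by one copy per incident edge. Connect those edges to the copies along a constant-degree expander whose normalized second singular value is at most $\delta/|\Sigma|$. By the expander mixing lemma, applied once per label, the value rises by at most $\delta$. Do the same on the left, then duplicate the right vertices to equalize the degrees. The graph is now regular of constant degree, with value $1$ or at most $3\delta$.

Following [19], take as elements the pairs $(e,\omega)$ with $e$ an edge and $\omega\subseteq\Sigma$. Label $\sigma$ at the left end of $e$ covers $(e,\omega)$ if its projection along $e$ lies in $\omega$. Label $\tau$ at the right end covers it if $\tau\notin\omega$. A satisfying labeling gives a cover with one set per vertex.

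Conversely, any cover contains a consistent pair of labels on each edge: take $\omega$ to be the labels chosen at the right end. If the cover averages at most $g$ sets per vertex, then half the edges have at most $4g$ labels at each end. Choosing among these labels at random satisfies a $1/(32g^2)$ fraction of the edges, which exceeds $3\delta$ for small $\delta$. ∎

Take such an instance with $g=7\alpha$. Let it have $N$ sets and optimum $\kappa$. It has at most $D\kappa$ elements, and $\kappa\le N\le D^2\kappa$.

**Construction:** The symbols are the elements, a private symbol $x_S$ for each set $S$, and two further symbols $u,v$. Write $\delta_y$ for a point mass. For each set $S$, create three points of weights $W_A,W_B,W_C$:

$$A_S=\tfrac12\delta_{x_S}+\tfrac12\mathrm{unif}(S),\qquad B_S=(1-\beta)A_S+\beta\delta_u,\qquad C_S=(1-\gamma)A_S+\gamma\delta_u.$$

For each element $z$, create the point $E_z=(1-\mu)\delta_z+\mu\delta_v$ of weight one. Set $k=2N$. Choose the parameters in the following order, with the capital letters being integers:

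- $\Phi\ge5+D(1+\log 8D)$ and $Z\ge e^{2\Phi+2}$;
- $\varepsilon=1/(8D^2(1+Z))$ and $G=\Phi/\varepsilon$;
- $W_C>GZ$ and $\mu=1/\lceil\log W_C\rceil$;
- $W_B>\max\{W_C,\ Ge^{1+\Phi/\mu}/\mu\}$;
- $T$ sufficiently large, $W_A=\lceil e^T\rceil$, $\beta=2\Phi/(W_BT)$ and $\gamma=2G/(W_CT)$.

All of these depend only on $D$, so the weights can be replaced by repeated points.

**Some $k$ Centers Cost at Most $3\Phi\kappa$:** For each $S$ in an optimal cover, use the centers

$$(1-1/W_A)A_S+\delta_u/W_A\qquad\text{and}\qquad(1-1/W_C)C_S+\delta_v/W_C.$$

At the first center, $A_S$ pays at most $2$ and $B_S$ pays at most $W_B\beta\log(\beta W_A)\le2\Phi$. At the second, $C_S$ pays at most $2$ and each $E_z$ with $z\in S$ pays at most $\log(8D)+1$.

For every other $S$, use the centers $A_S$ and $B_S$. Then $C_S$ pays at most $W_C\gamma\log(\gamma/\beta)$. This is at most $1/D^2$ for large $T$, because $\gamma/\beta$ does not depend on $T$. The total is at most $\kappa(2\Phi+4)+D\kappa(1+\log8D)+\kappa\le3\Phi\kappa$.

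**Any $(1+\varepsilon)k$ Centers Cost at Least $\Phi\kappa/2$:** Suppose they cost $V<\Phi\kappa/2$, and assign each point to a best center. Since $\phi\ge0$, for every symbol $y$,

$$\mathrm{KL}(p\|c)\ge c(y)\ \text{ if }p(y)=0,\qquad\mathrm{KL}(p\|c)\ge p(y)\Big(\log\frac{p(y)}{c(y)}-1\Big).\tag{3}$$

Call $S$ *sound* if each of its three points pays less than $G$. At most $V/G\le\varepsilon N$ sets are not sound. For sound $S$, let $a_S,b_S,c_S$ be the centers serving its three points. We draw three conclusions from (3).

1. Each of these centers gives $x_S$ mass at least $e^{-5}/4$, and gives every other private symbol mass less than $1/Z$. So different sound sets use different centers.
2. We have $a_S(u)\le G/W_A$. As $T\to\infty$, the resulting lower bounds on what $C_S$ and $B_S$ would pay at $a_S$ tend to $2G$ and $2\Phi$. So $c_S\ne a_S$, and if $b_S=a_S$ then $B_S$ pays at least $\Phi$.
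3. If $E_z$ pays less than $\Phi$ at a center $c$, then $c(z)\ge1/Z>G/W_C$ and $c(v)\ge\mu e^{-1-\Phi/\mu}>G/W_B$. So $c\notin\{a_S,b_S\}$ for every sound $S$, and $c=c_S$ forces $z\in S$.

Call a center *spare* if it is neither $a_S$ nor $c_S$ for any sound $S$. By items 1 and 2, there are at most $4\varepsilon N$ spare centers.

Select every sound $S$ with $b_S\ne c_S$. Each selected set accounts for a payment of $\Phi$ by $B_S$, or for its own spare center. By item 3, an element not covered by these sets either pays at least $\Phi$, or is among the at most $Z$ elements to which some spare center gives mass $1/Z$ or more. Add one set for each such element. The resulting cover has size at most

$$V/\Phi+4\varepsilon N(1+Z)\le V/\Phi+\kappa/2<\kappa,$$

a contradiction.

An $\alpha$-approximation with $(1+\varepsilon)k$ centers therefore has cost between $\Phi\kappa/2$ and $3\alpha\Phi\kappa$, which determines $\kappa$ to within a factor $6\alpha<g$. Since $k\le L^{1+o(1)}$, both claims follow; the second uses the sparsification lemma [7] to state ETH in terms of formula size. ∎
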